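\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm,mathtools,enumerate,cite}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\calB}{\mathcal B}
\newcommand{\calI}{\mathcal I}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\bbK}{\mathbf K}
\newcommand{\sfk}{\mathsf k}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
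\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Dimension-free $L^\infty$-error bounds for kEDMD]{Dimension-free $L^\infty$-error bounds for kernel extended dynamic mode decomposition of analytic networks of bounded degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Uniform error bounds for kernel extended dynamic mode decomposition (kEDMD) that rest on the fill distance require a number of samples exponential in the state dimension. We remove this growth for networks of differential equations with uniformly analytic couplings on a known graph of bounded degree, whose state space is a forward invariant product of convex sets. Given $N$ independent, uniformly distributed, noise-free snapshots, kEDMD with a suitable kernel predicts local analytic observables with uniform error $O((\log N/N)^s)$ with high probability. Neither $s$ nor the constant depends on the size of the network. For sampling times below a size-independent threshold, a kernel assembled from Wendland functions attains every order below the one known for a single subsystem. For any sampling time and any fixed number of steps, the powers of a regularized kEDMD matrix attain some order $s>0$. On trees, we show that this order must decay exponentially with the horizon if the dictionary does not depend on the dynamics. There, a native space on which all Koopman operators of the class are uniformly bounded admits at best a logarithmic size-independent interpolation rate.
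\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications (2020).} 37M99, 41A63, 47B32, 47B33, 65D12

\section{Introduction}
The Koopman operator $\calK_Af=f\circ A$ describes a nonlinear map $A$ through its linear action on observables \cite{Koop31,Mezi05}. Kernel extended dynamic mode decomposition (kEDMD) estimates this operator from snapshot pairs $(x_i,A(x_i))$. It was designed for states with many components \cite{WillRowl15}: its matrices have the size of the data set, whatever the dimension.

Probabilistic $L^2$-error bounds for kernel approximations were given in \cite{PhilScha23}. The first uniform bounds are due to K\"ohne, Philipp, Schaller, Schiela, and Worthmann \cite{KohnPhil24}, whose paper is our starting point. They combine two facts: the native space of a Wendland function of smoothness $k$ is invariant under smooth diffeomorphisms, and interpolation in it has order $k+1/2$ in the fill distance. Their approach has been extended to control systems \cite{BoldPhil24} and to Banach spaces \cite{Tang26}, see also the survey \cite{MeziCort26}. Invariance is characterized in \cite{ColbMold26}, and a posteriori bounds are derived in \cite{ConrBoul26}.

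However, $N$ points in a domain of $\R^D$ have a fill distance of order at least $N^{-1/D}$. The resulting curse of dimensionality is not an artifact of the proof. For a Wendland kernel with unit support radius on $[-1,1]^D$, any interpolant with fewer than $2^D$ centers vanishes at some corner of the cube.

Many large systems are networks in which each subsystem interacts with only a few others. This structure has been used to decompose Koopman operators \cite{SchlKord22} and to learn their generators subsystem by subsystem \cite{GuoScha24}. The flow of a connected network, though, generally couples all variables at every positive time. Distant subsystems have little influence \cite{LiebRobi72,MarcPell78}, but discarding them and applying a fill distance bound to the rest gives no algebraic rate, because the number of retained variables grows with the accuracy.

In this paper, we prove algebraic convergence rates in the uniform norm whose order and constants are independent of the size of the network. To our knowledge, these are the first such bounds for kEDMD. We consider $d$ subsystems with states in a convex body in $\R^q$, coupled in a uniformly analytic way along a known graph of bounded degree. The product of these bodies is assumed to be forward invariant. The data are exact and sampled uniformly at random, and the observables are analytic and localized around a vertex. There are three results.
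\begin{enumerate}[(i)]
\item For every $s<(k+1/2)/q$, unregularized kEDMD with a kernel built from Wendland functions has the error $O((\log N/N)^s)$, provided that the sampling time is below a threshold independent of $d$ (Theorem~\ref{thm:one}). The exponent obtained from \cite{KohnPhil24} is $(k+1/2)/(qd)$. With reprojection, the whole state is predicted at order $s$ over any finite horizon, with $\log N$ replaced by $\log(Nd)$ (Corollary~\ref{cor:reproj}).
\item For every sampling time and every fixed number of steps, the powers of a regularized kEDMD matrix converge uniformly at some order $s>0$ (Theorem~\ref{thm:multi}). Here, the kernel is polynomial and depends on $N$ and on the horizon.
\item On binary trees, the order in (ii) must decay exponentially with the horizon, for all dictionaries chosen independently of the dynamics (Theorem~\ref{thm:lower}). Moreover, no single native space has both a size-independent bound on the Koopman operators and a size-independent algebraic interpolation rate (Corollary~\ref{cor:noinv}).
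\end{enumerate}

By (iii), the invariant native space of \cite{KohnPhil24} has to be replaced. We use a scale of spaces of analytic observables, in which a derivative is weighted by the size of the smallest connected subgraph containing its variables. The Koopman operator acts contractively along this scale for all times.

Several tools come from other fields. Shrinking radii of analyticity are the basis of abstract Cauchy--Kowalewski theorems \cite{Nire72}. Weights on subsets of variables go back to \cite{SloaWozn98} and were used for kernel interpolation in \cite{KaarKaza22}. The recursion defining our first kernel resembles the subtree kernels of \cite{RamoGart03}, and we pass from an embedding inequality to random centers as in \cite{FiscStei20}. Expansions in connected clusters were combined with analytic continuation in \cite{WildAlha23} to simulate known quantum lattice systems; see also \cite{Barv16}.

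Section~\ref{sec:koopman} introduces the networks and the scale of observables. The two kernels are analyzed in Sections~\ref{sec:wendland} and~\ref{sec:filter}. Section~\ref{sec:bounds} contains the error bounds, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} the conclusions.

\subsection*{Notation}
For kernels, $k_1\preceq k_2$ means that $k_2-k_1$ is positive semi-definite. This order is preserved by sums and products of positive semi-definite kernels. It implies that the native space (reproducing kernel Hilbert space) of $k_1$ embeds contractively into that of $k_2$. Conversely, an inclusion of native spaces implies $k_1\preceq ck_2$ for some $c>0$, see \cite[Chapter~5]{PaulRagh16}. Constants may depend on the quantities $\Omega,\Delta,b,\rho$ fixed below and on the parameters named in each statement. \emph{They never depend on the graph, on $d$, or on the vector field.}

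\section{Koopman operators of networks}\label{sec:koopman}

\subsection{Admissible networks}
Fix an integer $\Delta\ge2$, numbers $b>0$ and $\rho\in(0,1]$, and an open convex set $\Omega$ with $0\in\Omega\subset[-1,1]^q$. Let $G$ be a finite connected graph with vertex set $V$, $|V|=d$, and degrees at most $\Delta$. We write $u\sim v$ for adjacent vertices. The state space is $X=\overline\Omega{}^V\subset\R^{qd}$. We denote by $\|\cdot\|_\infty$ the supremum norm on $X$, by $\mu_1$ the uniform distribution on $\Omega$, and by $\mu$ the uniform distribution on $X$.

We call a function \emph{analytic} if it is real-analytic in a neighborhood of $X$. For such a function $g$ and a multi-index $\alpha=(\alpha_v)_{v\in V}$, $\alpha_v\in\N_0^q$, we set
\[
\supp\alpha:=\{v\in V:\alpha_v\ne0\},\qquad [g]_\alpha:=\frac{\|\partial^\alpha g\|_\infty}{\alpha!}.
\]

\begin{defi}\label{def:adm}
An analytic vector field $F=(F_v)_{v\in V}$ is \emph{admissible} if
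\begin{enumerate}[(a)]
\item $F_v$ depends only on $x_v$ and on the $x_u$ with $u\sim v$,
\item every scalar component satisfies $[F_{v,i}]_\gamma\le b(2\rho)^{-|\gamma|}$ for all multi-indices $\gamma$,
\item the flow $A_t$ of $\dot x=F(x)$ satisfies $A_t(X)\subset X$ for all $t\ge0$.
\end{enumerate}
\end{defi}

For a sampling time $\tau>0$, we write $A:=A_\tau$.

\begin{example}
Let all coefficients $c_{vu}$ and $c_v$ lie in a fixed bounded interval. The following systems are admissible, with $b$ and $\rho$ independent of $G$.
\begin{enumerate}[(a)]
\item Recurrent neural networks $\dot x_v=-x_v+\tanh(c_v+\sum_{u\sim v}c_{vu}x_u)$ with $\Omega=(-1,1)$.
\item Kuramoto oscillators $\dot z_v=\mathrm i\,(c_v+\sum_{u\sim v}c_{vu}\operatorname{Im}(z_u\bar z_v))z_v$, where $\Omega$ is the unit disc.
\item Lorenz systems with the diffusive coupling $\sum_{u\sim v}c_{vu}(x_u-x_v)$, $c_{vu}\ge0$. Here, $\Omega$ is a trapping ellipsoid of one Lorenz system, after an affine change of coordinates. Invariance follows from the convexity of $\Omega$.
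\end{enumerate}
\end{example}

\subsection{The Koopman operator preserves locality}
Fix a vertex $o\in V$, the \emph{root}. For $U\subset V$, let $\ell(U)$ be the least cardinality of a connected set of vertices containing $U\cup\{o\}$. The function $\ell$ is monotone, and $\ell(U)\ge|U|$. For $0<r\le1$ and $a\ge1$, let $\calB_{r,a}$ be the space of analytic functions with
\begin{equation}\label{eq:norm}
\|g\|_{r,a}:=\sum_\alpha r^{|\alpha|}\,a^{\ell(\supp\alpha)}\,[g]_\alpha<\infty.
\end{equation}
This norm increases with $r$ and $a$, and it dominates $\|g\|_\infty$. If $f$ depends only on the variables in a connected set $B\ni o$ and obeys the bounds in Definition~\ref{def:adm}(b), then $\|f\|_{\rho,a}\le b(2^qa)^{|B|}$. The coordinates of the root satisfy $\|x_{o,i}\|_{\rho,a}\le2a$. Thus, the norms of local observables do not depend on $d$.

\begin{theorem}\label{thm:inv}
Let $F$ be admissible, $0<r\le\rho$, $a\ge1$, and $\omega(a):=2^{q(\Delta+1)}a^\Delta b/\rho$. Then
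\[
\|g\circ A_t\|_{re^{-\omega(a)t},\,a}\le\|g\|_{r,a},\qquad g\in\calB_{r,a},\ t\ge0.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1.} Single derivatives. The analytic function $g_t=g\circ A_t$ solves $\partial_tg_t=F\cdot\nabla g_t$. Let $l=(v,i)$ run through the scalar coordinates, and let $1_l$ be the corresponding unit multi-index. Leibniz' rule gives $\partial_t\partial^\alpha g_t=F\cdot\nabla\partial^\alpha g_t+R_{\alpha,t}$, where
\[
R_{\alpha,t}=\sum_l\sum_{0\ne\gamma\le\alpha}\binom\alpha\gamma\,\partial^\gamma F_l\;\partial^{\alpha'}g_t,\qquad\alpha':=\alpha-\gamma+1_l.
\]
Only those $\gamma$ contribute that are supported on $v$ and its neighbors, and we restrict all sums to these. Integration along trajectories yields
\[
\partial^\alpha g_t=(\partial^\alpha g)\circ A_t+\int_0^tR_{\alpha,t'}\circ A_{t-t'}\,dt'.
\]
The trajectories remain in $X$. Hence, $[g_t]_\alpha\le Y_\alpha(t):=[g]_\alpha+\int_0^t\|R_{\alpha,t'}\|_\infty/\alpha!\,dt'$. Since $\binom\alpha\gamma\gamma!\,\alpha'!/\alpha!=\alpha'_l$, we obtain
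\begin{equation}\label{eq:Y}
\dot Y_\alpha\le b\sum_l\sum_{0\ne\gamma\le\alpha}(2\rho)^{-|\gamma|}\,\alpha'_l\,Y_{\alpha'}.
\end{equation}

\smallskip\noindent
\textbf{Step 2.} Summation. Put $r_t=re^{-\omega(a)t}$ and $w_\alpha=r_t^{|\alpha|}a^{\ell(\supp\alpha)}$. In each term of \eqref{eq:Y}, we have $v\in\supp\alpha'$, and $\supp\alpha$ lies in the union of $\supp\alpha'$ and the neighbors of $v$. Therefore, $\ell(\supp\alpha)\le\ell(\supp\alpha')+\Delta$ and
\[
w_\alpha\le a^\Delta\rho^{|\gamma|-1}w_{\alpha'}.
\]
Moreover, $|\alpha'|\le|\alpha|$, and $\alpha$ is determined by $(\alpha',l,\gamma)$. For fixed $l$, we have $\sum_\gamma2^{-|\gamma|}\le2^{q(\Delta+1)}$. For every $m\in\N$, it follows that
\[
\sum_{|\alpha|\le m}w_\alpha\dot Y_\alpha\le\omega(a)\sum_{|\alpha'|\le m}|\alpha'|\,w_{\alpha'}Y_{\alpha'}=-\sum_{|\alpha|\le m}\dot w_\alpha Y_\alpha.
\]
Thus, $\sum_{|\alpha|\le m}w_\alpha Y_\alpha$ is non-increasing in $t$. Letting $m\to\infty$ proves the claim.
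\end{proof}

\subsection{Decomposition into groups of variables}
Let $E_v$ denote integration in the variable $x_v$ with respect to $\mu_1$. The ANOVA decomposition \cite{EfroStei81} of $g$ is
\[
g=\sum_{U\subset V}g_U,\qquad g_U:=\prod_{v\in U}(I-E_v)\prod_{v\notin U}E_v\,g.
\]
The term $g_U$ depends only on the variables in $U$.

\begin{lemma}\label{lem:anova}
For $g\in\calB_{r,a}$, we have
\begin{equation}\label{eq:anova1}
\sum_{U\subset V}(r/4)^{|U|}a^{\ell(U)}\|g_U\|_{r/4,1}\le\|g\|_{r,a}
\end{equation}
and, for all $z\in\C$ with $\dist(z,[0,1])\le r/4$,
\begin{equation}\label{eq:anova2}
\Big\|\sum_{U\subset V}z^{|U|}g_U\Big\|_{r/4,a}\le\|g\|_{r,a}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\eps=r/4$, $w\in[0,1]$, and $Q_U=\prod_{v\in U}(I-E_v)\prod_{v\notin U}(wI+(1-w)E_v)$. We claim that
\begin{equation}\label{eq:master}
\sum_U\sum_\alpha\eps^{|U|+|\alpha|}\,a^{\ell(U\cup\supp\alpha)}\,[Q_Ug]_\alpha\le\|g\|_{r,a}.
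\end{equation}
The operator $wI+(1-w)E_v$ is a contraction in the supremum norm, and every derivative in $x_v$ annihilates the range of $E_v$. By convexity of $\Omega$, we also have $\|(I-E_v)u\|_\infty\le2\sum_{i=1}^q\|\partial_{v,i}u\|_\infty$. With $W=U\setminus\supp\alpha$, this gives
\[
[Q_Ug]_\alpha\le2^{|W|}\sum_\gamma[g]_{\alpha+\gamma},
\]
where $\gamma$ runs through the multi-indices with support $W$ and $|\gamma_v|=1$ for $v\in W$. The support of $\alpha'=\alpha+\gamma$ is $U\cup\supp\alpha$.

We insert this into \eqref{eq:master} and collect the coefficient of $a^{\ell(\supp\alpha')}[g]_{\alpha'}$. It is a product over $v\in\supp\alpha'$. The case $\alpha_v=\alpha'_v$, with $v$ in $U$ or not, contributes $(1+\eps)\eps^{|\alpha'_v|}$. The case $v\in W$ occurs only if $|\alpha'_v|=1$ and contributes $2\eps$. Hence, the factor belonging to $v$ is at most $4\eps^{|\alpha'_v|}\le r^{|\alpha'_v|}$, which proves \eqref{eq:master}.

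For $w=0$, we have $Q_Ug=g_U$ and obtain \eqref{eq:anova1}. For \eqref{eq:anova2}, choose $w$ with $|z-w|\le\eps$ and apply \eqref{eq:master} to
\[
\sum_Uz^{|U|}g_U=\prod_{v\in V}\big(E_v+z(I-E_v)\big)g=\sum_U(z-w)^{|U|}Q_Ug.\qedhere
\]
\end{proof}

\section{Native spaces of Wendland network kernels}\label{sec:wendland}

\subsection{The kernel}
Let $k\in\N$, and let $\kappa(\xi,\xi')=\phi_{q,k}(\|\xi-\xi'\|_2)/\phi_{q,k}(0)$ be the normalized Wendland kernel on $\R^q$. Set $\sigma=(q+1)/2+k$. The Fourier transform of $\kappa$ lies between two positive multiples of $(1+\|\cdot\|_2^2)^{-\sigma}$ \cite[Theorem~10.35]{Wend04}. Its native space on $\overline\Omega$ is $H^\sigma(\Omega)$, with an equivalent norm \cite[Theorem~4.1]{KohnPhil24}.

A \emph{walk tree} at $v\in V$ is a finite non-empty set $T$ of walks in $G$ that start at $v$, which is closed under deleting the last step of a walk. We denote the endpoint of a walk $w$ by $\pi(w)$. A walk tree is determined by recording, in breadth-first order, which one-step extensions of each of its walks it contains. So there are at most $2^{\Delta m}$ walk trees at $v$ with $m$ elements. For $0<\beta\le2^{-\Delta}/\Delta$, we define
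\begin{equation}\label{eq:kernel}
\sfk_v(x,y):=\sum_{T\text{ walk tree at }v}\beta^{|T|}\prod_{w\in T}\kappa(x_{\pi(w)},y_{\pi(w)}),\qquad x,y\in X.
\end{equation}
The series converges uniformly, and $|\sfk_v|\le1$. Splitting a walk tree according to the first step gives
\[
\sfk_v(x,y)=\beta\,\kappa(x_v,y_v)\prod_{u\sim v}\big(1+\sfk_u(x,y)\big),\qquad v\in V.
\]
For fixed $x$ and $y$, the right-hand side defines a contraction of $[-1,1]^V$ with constant $1/2$ in the maximum norm. Thus, $j$ sweeps over the graph evaluate all $d$ kernels with accuracy $2^{-j}$.

If $B\ni o$ is connected, a spanning tree of $B$ defines a walk tree at $o$ which $\pi$ maps bijectively onto $B$. Hence,
\begin{equation}\label{eq:below}
\beta^{|B|}\prod_{v\in B}\kappa(x_v,y_v)\preceq\sfk_o(x,y).
\end{equation}
The case $B=V$ shows that $\sfk_o$ is strictly positive definite. We denote its native space by $\calN$.

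\begin{proposition}\label{prop:embed}
For every $r\in(0,1]$, there is $a\ge1$, depending also on $k$ and $\beta$, such that $\calB_{r,a}\subset\calN$ and $\|g\|_\calN\le\|g\|_{r,a}$.
\end{proposition}
\begin{proof}
Let $U\subset V$, and choose a connected set $B\supset U\cup\{o\}$ with $|B|=\ell(U)$. Put $m=\lceil\sigma\rceil$, and let $c_0$ be the norm of the embedding of $H^m(\Omega)$ into the native space of $\kappa$. The $|B|$-fold Hilbert tensor power of this embedding has norm $c_0^{|B|}$.

On polynomials, the squared norm of $H^m(\Omega)^{\otimes B}$ is the sum of $\|\partial^\alpha\cdot\|^2_{L^2(\Omega^B)}$ over all $\alpha$ with $|\alpha_v|\le m$ for $v\in B$. By polynomial approximation, analytic functions belong to this space, and the same formula holds for them. Now \eqref{eq:below} yields
\[
\|g_U\|_\calN\le C_0^{\ell(U)}\|g_U\|_{r/4,1},\qquad C_0:=\max\big\{1,\ \beta^{-1/2}c_0|\Omega|^{1/2}m!\,(4/r)^m\big\}.
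\]
Set $a=4C_0/r$. Then $C_0^{\ell(U)}\le(r/4)^{|U|}a^{\ell(U)}$, and the claim follows from \eqref{eq:anova1}.
\end{proof}

\subsection{Interpolation at random centers}
The next lemma is a Gagliardo--Nirenberg inequality on $X$ whose exponent is that of a single subsystem.

\begin{lemma}\label{lem:GN}
Let $q/(2\sigma)<\theta<1$. If $\beta$ is small enough, depending on $k$ and $\theta$, then
\[
\|u\|_\infty\le\|u\|_{L^2(\mu)}^{1-\theta}\,\|u\|_\calN^\theta,\qquad u\in\calN.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1.} One vertex. We give $H^\sigma(\Omega)$ the equivalent norm $(\bar u^2+\|u-\bar u\|_{H^\sigma}^2)^{1/2}$, where $\bar u=\int u\,d\mu_1$. The embedding into $L^2(\mu_1)$ is compact. So there is an orthonormal basis $(\lambda_j^{1/2}\psi_j)_{j\ge0}$ such that the $\psi_j$ are orthonormal in $L^2(\mu_1)$, $\lambda_j\to0$, $\psi_0=1$, and $\lambda_0=1$. The reproducing kernel is $\kappa_1=\sum_j\lambda_j\psi_j\otimes\psi_j$.

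Choose $\theta_0\in(q/(2\sigma),\theta)$. Sobolev embedding and interpolation give $\sup_{\overline\Omega}|u|\le C\|u\|_{L^2}^{1-\theta_0}\|u\|_{H^\sigma}^{\theta_0}$. For $\xi\in\overline\Omega$ and $J_i=\{j:2^{-i}\le\lambda_j<2^{1-i}\}$, we apply this to $u=\sum_{j\in J_i}\psi_j(\xi)\psi_j$ and find $\sum_{j\in J_i}\psi_j(\xi)^2\le C2^{i\theta_0}$. Since $J_i$ is empty for all sufficiently negative $i$, summation yields
\begin{equation}\label{eq:onesite}
\sum_{j\ge0}\lambda_j^\theta\psi_j(\xi)^2\le C_\theta,\qquad\xi\in\overline\Omega,
\end{equation}
with some $C_\theta\ge1$.

The integrable function $W=(1+\|\cdot\|_2^2)^{-\sigma}$ satisfies $W*W\le CW$. This shows $\kappa^2\preceq C\kappa$. As also $\kappa\preceq C\kappa_1$, there is $c\ge1$ with $\kappa^n\preceq c^n\kappa_1$ for all $n\in\N$.

\smallskip\noindent
\textbf{Step 2.} The network. For $\bj\in\N_0^V$, let $\psi_\bj(x)=\prod_v\psi_{j_v}(x_v)$ and
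\[
\Lambda_\bj:=\sum_{T:\,\pi(T)\supset\supp\bj}(c\beta)^{|T|}\prod_{v\in V}\lambda_{j_v},
\]
where $T$ runs through walk trees at $o$. Assume that $2^\Delta(c\beta)^\theta C_\theta\le1/2$. The subadditivity of $t\mapsto t^\theta$ and \eqref{eq:onesite} imply
\begin{equation}\label{eq:allsites}
\sum_\bj\Lambda_\bj^\theta\,\psi_\bj(x)^2\le\sum_T\big((c\beta)^\theta C_\theta\big)^{|T|}\le1,\qquad x\in X.
\end{equation}
The $\psi_\bj$ are orthonormal in $L^2(\mu)$, so integration gives $\Lambda_\bj\le1$. Hence, the following series converge absolutely, and by Step~1,
\[
\sfk_o(x,y)\preceq\sum_T(c\beta)^{|T|}\prod_{v\in\pi(T)}\kappa_1(x_v,y_v)=\sum_\bj\Lambda_\bj\psi_\bj(x)\psi_\bj(y).
\]
Every $u\in\calN$ can thus be written as $u=\sum_\bj u_\bj\Lambda_\bj^{1/2}\psi_\bj$, pointwise and in $L^2(\mu)$, with $\sum_\bj u_\bj^2\le\|u\|_\calN^2$. By \eqref{eq:allsites} and the inequalities of Cauchy--Schwarz and H\"older,
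\[
u(x)^2\le\sum_\bj\Lambda_\bj^{1-\theta}u_\bj^2\le\Big(\sum_\bj\Lambda_\bj u_\bj^2\Big)^{1-\theta}\Big(\sum_\bj u_\bj^2\Big)^\theta\le\|u\|_{L^2(\mu)}^{2(1-\theta)}\|u\|_\calN^{2\theta}.\qedhere
\]
\end{proof}

From now on, $\calX=\{x^{(1)},\dots,x^{(N)}\}$ consists of independent samples from $\mu$. For $\delta\in(0,1)$, the role of the fill distance is played by
\begin{equation}\label{eq:h}
h=h(N,\delta):=\frac{10\log(8N/\delta)}N.
\end{equation}
Let $S_\calX$ be interpolation at $\calX$ with the kernel $\sfk_o$. On $\calN$, this is the orthogonal projection onto the span of the functions $\sfk_o(\cdot,x^{(i)})$.

We use the following matrix Bernstein inequality \cite[Theorem~7.7.1]{Trop15}. Let $Z_i$ be independent, centered, symmetric random matrices with $\lambda_{\max}(Z_i)\le1$ and $\sum_i\E Z_i^2\preceq\mathbf V$. Then, for $t\ge\|\mathbf V\|^{1/2}+1/3$,
\begin{equation}\label{eq:bernstein}
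\mathbb P\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le\frac{4\tr\mathbf V}{\|\mathbf V\|}\exp\Big(-\frac{t^2/2}{\|\mathbf V\|+t/3}\Big).
\end{equation}

\begin{proposition}\label{prop:interp}
Let $0<s<(k+1/2)/q$. If $\beta$ is small enough, depending on $k$ and $s$, then with probability at least $1-\delta$,
\[
\|I-S_\calX\|_{\calN\to C(X)}\le h^s.
\]
\end{proposition}
\begin{proof}
Since $|\sfk_o|\le1$, we may assume $h<1$. The number $\theta=1/(2s+1)$ lies in $(q/(2\sigma),1)$, and we choose $\beta$ according to Lemma~\ref{lem:GN}. Put $\eta=h^{1/\theta}$, and equip $\calN$ with the Hilbert norm $\|u\|_\eta^2=\|u\|_{L^2(\mu)}^2+\eta\|u\|_\calN^2$. The lemma gives $u(x)^2\le h^{-1}\|u\|_\eta^2$. So the evaluation at $x$ is represented by a vector $\zeta_x$ with $\|\zeta_x\|_\eta^2\le1/h$. The operator $\Sigma=\int\zeta_x\otimes\zeta_x\,d\mu(x)$ has the quadratic form $\|u\|_{L^2(\mu)}^2$. In particular, $\Sigma\preceq I$ and $\tr\Sigma\le1/h$.

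Let $Z_i=\Sigma-\zeta_{x^{(i)}}\otimes\zeta_{x^{(i)}}$, and compress all operators to a finite-dimensional subspace. Then $\lambda_{\max}(Z_i)\le1$ and $\E Z_i^2\preceq\Sigma/h$. We take $\mathbf V=(N/h)\Sigma'$, where $\Sigma'$ arises from $\Sigma$ by raising one largest eigenvalue to $1$. Since $N>Nh>20$, we may apply \eqref{eq:bernstein} with $t=N/2$. Its right-hand side is at most $8h^{-1}e^{-Nh/10}\le\delta$.

We now exhaust the separable space $\calN$ by increasing subspaces. It follows that, with probability at least $1-\delta$,
\[
\|u\|_{L^2(\mu)}^2-\frac1N\sum_{i=1}^Nu(x^{(i)})^2\le\frac12\|u\|_\eta^2\qquad\text{for all }u\in\calN.
\]
For $g\in\calN$, the function $u=g-S_\calX g$ vanishes on $\calX$. Thus, $\|u\|_{L^2(\mu)}^2\le\eta\|u\|_\calN^2$, and Lemma~\ref{lem:GN} yields $\|u\|_\infty\le\eta^{(1-\theta)/2}\|u\|_\calN\le h^s\|g\|_\calN$.
\end{proof}

\section{Filtered polynomial kernels}\label{sec:filter}
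Proposition~\ref{prop:embed} needs a weight $a$ that is large compared to $1/r$, while a large weight makes the radius in Theorem~\ref{thm:inv} shrink quickly. The two results can therefore be combined only for short times. In this section, we approximate functions in $\calB_{r,a}$ without any relation between $r$ and $a$. We can then no longer bound the ANOVA series term by term. Instead, we sum it by analytic continuation, using \eqref{eq:anova2}.

\subsection{A summation method}
For $0<\eps\le1$, let
\[
\Psi(\zeta):=-\tfrac\eps2\log\big(1-(1-e^{-2/\eps})\zeta\big).
\]
Then $\Psi(0)=0$, $\Psi(1)=1$, and all Taylor coefficients of positive order are positive. For $M\in\N$ and $m\in\N_0$, let $\chi_M(m)$ be the sum of the Taylor coefficients of $\Psi^m$ of order less than $M$. We have $\chi_M(m)\in(0,1]$ for $m<M$, and $\chi_M(m)=0$ otherwise. The next lemma is a classical device, cf.\ \cite{Barv16,WildAlha23}.

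\begin{lemma}\label{lem:filter}
There are $C,c>0$, depending only on $\eps$, with the following property. Let $\varphi$ be holomorphic on $D_\eps=\{z\in\C:\dist(z,[0,1])<\eps\}$, with values in the unit ball of a finite-dimensional normed space, and let $\varphi_m$ be its Taylor coefficients at $0$. Then
\[
\Big\|\varphi(1)-\sum_{m<M}\chi_M(m)\varphi_m\Big\|\le Ce^{-cM},\qquad M\in\N.
\]
\end{lemma}
\begin{proof}
For $|\zeta|\le1$, we have $|\operatorname{Im}\Psi(\zeta)|\le\pi\eps/4$ and $-\frac\eps2\log2\le\operatorname{Re}\Psi(\zeta)\le1$. Thus, $\Psi$ maps the closed unit disc into $D_\eps$, and the same holds for a closed disc of some radius $e^c>1$. By Cauchy's estimate, the $j$-th Taylor coefficient of $\varphi\circ\Psi$ has norm at most $e^{-cj}$. All these coefficients add up to $\varphi(1)$, and those with $j<M$ add up to $\sum_{m<M}\chi_M(m)\varphi_m$.
\end{proof}

Let $e_0=1,e_1,e_2,\ldots$ be orthonormal polynomials in $L^2(\mu_1)$ such that, for every $n$, those of degree at most $n$ span all polynomials of degree at most $n$. For $\bi\in\N_0^V$, put $e_\bi(x)=\prod_ve_{i_v}(x_v)$ and $\deg\bi=\sum_v\deg e_{i_v}$. These functions form an orthonormal basis of $L^2(\mu)$, and $e_\bi$ is orthogonal to all polynomials of total degree less than $\deg\bi$. We write $\wh g_\bi=\int ge_\bi\,d\mu$, so that $g_U=\sum_{\supp\bi=U}\wh g_\bi e_\bi$. The norm $\|e_i\|_{r,1}$ is given by \eqref{eq:norm} for a single vertex.

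\begin{lemma}\label{lem:poly}
For every $r\in(0,1]$, there are $C_1\ge1$, $c_1\in(0,\log2]$, and $r'\in(0,r]$ such that
\[
|\wh g_\bi|\le C_1e^{-2c_1\deg\bi}\|g\|_{r,1}\quad\text{for all }g\in\calB_{r,1},
\qquad
\sum_{i\ge0}e^{-c_1\deg e_i}\|e_i\|_{r',1}\le C_1.
\]
\end{lemma}
\begin{proof}
For $x\in X$, consider $\varphi(z)=g(zx)$, $z\in[0,1]$. Its Taylor series at any point of $[0,1]$ converges on the disc of radius $r$ and is bounded there by $\|g\|_{r,1}$. So $\varphi$ extends to $D_r$ with the same bound. Moreover, $\varphi_m$ is a homogeneous polynomial of degree $m$ in $x$. By Lemma~\ref{lem:filter} with $\eps=r$, the uniform distance of $g$ from the polynomials of degree less than $M$ is at most $Ce^{-cM}\|g\|_{r,1}$. The choice $M=\deg\bi$ gives the first estimate, with $c_1=\min\{c/2,\log2\}$. The case $\bi=0$ is trivial.

Since $\Omega$ is convex and bounded, every $\xi\in\overline\Omega$ lies in a parallelepiped contained in $\overline\Omega$ that is congruent to a fixed one. We expand $e_i$, of degree $n$, in the normalized tensor Legendre polynomials of this parallelepiped. There are at most $(n+1)^q$ coefficients, each bounded by a constant. By Bernstein's inequality, a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $e^{Cn\sqrt t}$ at distance $t$ from this interval. Hence, $|e_i|\le C(n+1)^{2q}e^{Cn\sqrt{r'}}$ on the complex polydisc of radius $2r'$ around $\xi$. Cauchy's estimate gives
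\[
\|e_i\|_{r',1}\le2^qC(n+1)^{2q}e^{Cn\sqrt{r'}}.
\]
The second estimate follows once $C\sqrt{r'}\le c_1/2$.
\end{proof}

\subsection{The kernel and its approximation property}
Given $\eps\in(0,1]$ and $p,M\in\N$, we define
\[
\calI:=\big\{\bi\in\N_0^V:\ |\supp\bi|<M,\ \ \ell(\supp\bi)\le pM,\ \ \deg\bi\le pM\big\}
\]
and $\chi_\bi:=(1-e^{-M})\chi_M(|\supp\bi|)\in(0,1)$ for $\bi\in\calI$. The second kernel and an associated operator are
\begin{equation}\label{eq:kernel2}
\wt\sfk(x,y):=\sum_{\bi\in\calI}\frac{\chi_\bi}{1-\chi_\bi}\,e_\bi(x)e_\bi(y),\qquad Pg:=\sum_{\bi\in\calI}\chi_\bi\,\wh g_\bi\,e_\bi.
\end{equation}
We shall see that $P$ is the large-data limit of ridge regression with $\wt\sfk$.

By our count of walk trees, there are at most $2^{\Delta pM+1}$ connected sets $B\ni o$ with $|B|\le pM$. For each of them, the polynomials of degree at most $pM$ in the variables of $B$ form a space of dimension at most $2^{(q+1)pM}$. Lemma~\ref{lem:poly} also gives $\|e_\bi\|_\infty\le C_1^Me^{c_1pM}$ for $\bi\in\calI$. Hence, the vector $\mathbf e(x)=(e_\bi(x))_{\bi\in\calI}$ satisfies
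\begin{equation}\label{eq:size}
\|\mathbf e(x)\|_2\le e^{C_2M},\qquad x\in X,
\end{equation}
where $C_2>0$ depends on $p$, but not on $M$.

\begin{proposition}\label{prop:approx}
For every $r\in(0,1]$, there are $r'\in(0,r/4]$ and $p_0\in\N$ with the following property. If $\eps\le r/4$ and $p\ge p_0$, then
\[
\|g-Pg\|_{r',a/2}\le Ce^{-cM}\|g\|_{r,a}
\]
for all $a\ge2$, $M\in\N$, and $g\in\calB_{r,a}$, where $C,c>0$ depend on $r$ and $\eps$.
\end{proposition}
\begin{proof}
Let $\|g\|_{r,a}=1$, and take $C_1,c_1,r'$ from Lemma~\ref{lem:poly} for the radius $r/4$. By \eqref{eq:anova2}, Lemma~\ref{lem:filter} applies to $\varphi(z)=\sum_Uz^{|U|}g_U$. It gives
\begin{equation}\label{eq:resum}
\Big\|g-\sum_{|U|<M}\chi_M(|U|)\,g_U\Big\|_{r/4,a}\le Ce^{-cM}.
\end{equation}
Next, let $\bi\notin\calI$ have support $U$ with $|U|<M$. Then $\ell(U)>pM$ or $\deg\bi>pM$, and in both cases $2^{-\ell(U)}e^{-c_1\deg\bi}\le e^{-c_1pM}$. We apply the first estimate of Lemma~\ref{lem:poly} to $g_U$ and obtain
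\[
|\wh g_\bi|\,\|e_\bi\|_{r',a/2}\le C_1e^{-c_1pM}a^{\ell(U)}\|g_U\|_{r/4,1}\prod_{v\in U}e^{-c_1\deg e_{i_v}}\|e_{i_v}\|_{r',1}.
\]
By the second estimate and \eqref{eq:anova1}, the sum over all such $\bi$ is at most
\[
C_1e^{-c_1pM}\sum_{|U|<M}C_1^{|U|}a^{\ell(U)}\|g_U\|_{r/4,1}\le C_1\big(4C_1e^{-c_1p}/r\big)^M\le C_1e^{-M},
\]
provided that $c_1p\ge1+\log(4C_1/r)$. Together with \eqref{eq:resum}, this shows that $P^\circ g=\sum_{\bi\in\calI}\chi_M(|\supp\bi|)\wh g_\bi e_\bi$ satisfies the asserted bound. It remains to note that $g-Pg=(1-e^{-M})(g-P^\circ g)+e^{-M}g$.
\end{proof}

\section{Uniform error bounds}\label{sec:bounds}
The data are the $N$ pairs $(x^{(i)},A(x^{(i)}))$, and $h$ is given by \eqref{eq:h}.

\subsection{One-step predictions and reprojection}
We first consider the kEDMD approximant $\wh\calK_A=S_\calX\calK_A$ of \cite{KohnPhil24}, formed with the kernel $\sfk_o$ from \eqref{eq:kernel}.

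\begin{theorem}\label{thm:one}
Let $k\in\N$ and $0<s<(k+1/2)/q$. There are $\beta,\tau_*>0$ and $a\ge1$, depending only on $k,s,\Omega,\Delta,b,\rho$, such that the following holds with probability at least $1-\delta$. For all admissible $F$, all $\tau\le\tau_*$, and all $f\in\calB_{\rho,a}$,
\[
\|\calK_Af-\wh\calK_Af\|_\infty\le\Big(\frac{10\log(8N/\delta)}N\Big)^{s}\,\|f\|_{\rho,a}.
\]
\end{theorem}
\begin{proof}
We take $\beta$ from Proposition~\ref{prop:interp}, then $a$ from Proposition~\ref{prop:embed} with $r=\rho/2$, and set $\tau_*=\log(2)/\omega(a)$. For $\tau\le\tau_*$, Theorem~\ref{thm:inv} gives
\[
\|\calK_Af\|_\calN\le\|\calK_Af\|_{\rho/2,a}\le\|f\|_{\rho,a}.
\]
Since $\calK_A-\wh\calK_A=(I-S_\calX)\calK_A$, the claim follows from Proposition~\ref{prop:interp}.
\end{proof}

The same data serve all vertices. For $v\in V$, we apply kEDMD with the kernel $\sfk_v$ to the $q$ coordinates of $x_v$. Let $\wh A(x)_v$ be the point of $\overline\Omega$ nearest to the resulting prediction. This defines a map $\wh A:X\to X$, whose iteration is kEDMD with reprojection, cf.\ \cite{BoldPhil24,GoorMaho23}.

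\begin{corollary}\label{cor:reproj}
In the setting of Theorem~\ref{thm:one}, let $L=q^{3/2}(\Delta+1)b/\rho$. With probability at least $1-\delta$, we have for all admissible $F$, all $\tau\le\tau_*$, and all $n\in\N$,
\[
\sup_{x\in X}\,\max_{v\in V}\big\|A^n(x)_v-\wh A^n(x)_v\big\|_2\le2a\sqrt q\;ne^{Ln\tau}\Big(\frac{10\log(8Nd/\delta)}N\Big)^{s}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:one} with $\delta/d$ in place of $\delta$ and with every vertex as the root. The projection onto $\overline\Omega$ is non-expansive. So the one-step error in the norm $\max_v\|x_v\|_2$ is at most $2a\sqrt q\,h(N,\delta/d)^s$. In this norm, $F$ is $L$-Lipschitz on the convex set $X$, and hence $A$ is $e^{L\tau}$-Lipschitz. The claim follows by induction on $n$.
\end{proof}

\subsection{Linear multi-step predictions}
We now iterate the kEDMD matrix itself and drop the restriction on $\tau$. Let $\wt S_\calX g$ be the minimizer of
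\[
\frac1N\sum_{i=1}^N\big(u(x^{(i)})-g(x^{(i)})\big)^2+\|u\|^2
\]
in the native space of the kernel $\wt\sfk$ from \eqref{eq:kernel2}, where $\|\cdot\|$ is the native norm. The regularized kEDMD approximant is $\wt\calK_A:=\wt S_\calX\calK_A$. Its powers are computed from the kernel matrices $\bbK_\calX=(\wt\sfk(x^{(i)},x^{(j)}))_{i,j}$ and $\bbK_{A(\calX),\calX}=(\wt\sfk(A(x^{(i)}),x^{(j)}))_{i,j}$. Namely, $\wt\calK_A^nf$ is the combination of the functions $\wt\sfk(\cdot,x^{(i)})$ with the coefficient vector
\[
\big[(\bbK_\calX+NI)^{-1}\bbK_{A(\calX),\calX}\big]^{n-1}(\bbK_\calX+NI)^{-1}\big(f(A(x^{(i)}))\big)_{i=1}^N.
\]

\begin{theorem}\label{thm:multi}
Let $\tau>0$ and $n\in\N$. There are $\eps\in(0,1]$, $p\in\N$, $h_0\in(0,1)$, and $c_*,s,C>0$, depending only on $\tau,n,\Omega,\Delta,b,\rho$, with the following property. Let $h\le h_0$, and form $\wt\sfk$ with $\eps$, $p$, and $M=\lceil c_*\log(1/h)\rceil$. Then, for every admissible $F$ and every $f\in\calB_{\rho,2^n}$, with probability at least $1-\delta$,
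\[
\max_{1\le j\le n}\big\|\calK_A^jf-\wt\calK_A^jf\big\|_\infty\le C\Big(\frac{10\log(8N/\delta)}N\Big)^{s}\,\|f\|_{\rho,2^n}.
\]
\end{theorem}
\begin{proof}
Let $\|f\|_{\rho,2^n}=1$.

\smallskip\noindent
\textbf{Step 1.} The large-data limit. Put $a_j=2^{n-j}$ and $r_0=\rho$. For $j=0,\dots,n-1$, let $\wt r_j=r_je^{-\omega(a_j)\tau}$, and let $r_{j+1}$ be the radius $r'$ that Proposition~\ref{prop:approx} assigns to $\wt r_j$. We fix $\eps$ and $p$ such that this proposition applies to all $n$ radii $\wt r_j$. Write $\|\cdot\|_{(j)}=\|\cdot\|_{r_j,a_j}$. By Theorem~\ref{thm:inv} and Proposition~\ref{prop:approx},
\[
\|\calK_Ag\|_{(j+1)}\le\|g\|_{(j)},\qquad\|(I-P)\calK_Ag\|_{(j+1)}\le Ce^{-cM}\|g\|_{(j)},\qquad 0\le j<n.
\]
Hence, the deterministic functions $f_j=(P\calK_A)^jf$ satisfy $\|f_j\|_{(j)}\le C$ for $j\le n$, uniformly in $M$. As $\calK_A$ is a contraction on $C(X)$, we obtain
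\begin{equation}\label{eq:bias}
\|\calK_A^jf-f_j\|_\infty\le\sum_{i=0}^{j-1}\big\|\calK_A^{j-1-i}(I-P)\calK_Af_i\big\|_\infty\le Ce^{-cM}.
\end{equation}

\smallskip\noindent
\textbf{Step 2.} Concentration. Let $\Theta=e^{C_2M}$ with $C_2$ from \eqref{eq:size}, and choose $c_*=1/((8n+4)C_2)$. Then $\Theta^{2n+1}\le Ch^{-1/4}$. We define
\[
\Sigma_N=\frac1N\sum_{i=1}^N\mathbf e(x^{(i)})\mathbf e(x^{(i)})^\top,\qquad\mathbf b_N(g)=\frac1N\sum_{i=1}^Ng(x^{(i)})\,\mathbf e(x^{(i)}).
\]
Their expectations are $I$ and $\mathbf b(g)=(\wh g_\bi)_{\bi\in\calI}$.

We use Hoeffding's inequality in Hilbert spaces \cite[Theorem~3.5]{Pine94}: with probability at least $1-\delta$, the mean of $N$ independent copies of a random vector of norm at most $R$ differs from its expectation by at most $2R(2\log(2/\delta)/N)^{1/2}$. We apply it to $(\mathbf e\mathbf e^\top,g_1\mathbf e,\dots,g_n\mathbf e)$, where $g_j=\calK_Af_{j-1}$ and matrices carry the Frobenius norm. By Step~1, $\|g_j\|_\infty\le C$. With probability at least $1-\delta$, therefore,
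\begin{equation}\label{eq:conc}
\|\Sigma_N-I\|+\max_{1\le j\le n}\|\mathbf b_N(g_j)-\mathbf b(g_j)\|_2\le C\Theta^2h^{1/2}.
\end{equation}
We choose $h_0$ so small that the right-hand side is at most $1/2$, and we assume \eqref{eq:conc} from now on.

\smallskip\noindent
\textbf{Step 3.} Comparison. Let $\mathbf D=\operatorname{diag}(1/\chi_\bi-1)_{\bi\in\calI}$. The function $\mathbf u^\top\mathbf e$ has the squared native norm $\mathbf u^\top\mathbf D\mathbf u$. So the coefficient vectors of $\wt S_\calX g$ and $Pg$ are
\[
\mathbf u_N=(\Sigma_N+\mathbf D)^{-1}\mathbf b_N(g)\qquad\text{and}\qquad\mathbf u=(I+\mathbf D)^{-1}\mathbf b(g).
\]
We have $\|(\Sigma_N+\mathbf D)^{-1}\|\le2$, which gives $\|\wt S_\calX\|_{C(X)\to C(X)}\le2\Theta^2$. Moreover, $\|\mathbf u\|_2\le\|g\|_\infty$ and
\[
(\Sigma_N+\mathbf D)(\mathbf u_N-\mathbf u)=\mathbf b_N(g)-\mathbf b(g)-(\Sigma_N-I)\mathbf u.
\]
By \eqref{eq:conc}, this implies $\|(\wt S_\calX-P)g_j\|_\infty\le C\Theta^3h^{1/2}$. The recursion
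\[
\wt\calK_A^jf-f_j=\wt S_\calX\calK_A\big(\wt\calK_A^{j-1}f-f_{j-1}\big)+(\wt S_\calX-P)g_j
\]
now yields $\|\wt\calK_A^jf-f_j\|_\infty\le C\Theta^{2n+1}h^{1/2}\le Ch^{1/4}$ for $j\le n$. In view of \eqref{eq:bias}, the theorem holds with $s=\min\{1/4,cc_*\}$.
\end{proof}

As in Corollary~\ref{cor:reproj}, replacing $\delta$ by $\delta/(qd)$ and using one kernel per vertex gives the bound for all coordinates of the state at once.

\section{Lower bounds}\label{sec:lower}
In this section, $q=1$, $\Omega=(-1,1)$, $\Delta=3$, $b=4$, and $\rho=1$. The graph $G$ is a complete binary tree with root $o$, and the observable is $f(x)=x_o$.

\begin{theorem}\label{thm:lower}
Let $t\ge5$ and $N\in\N$, and let $G$ have depth at least $\max\{t/4,\,2+\log_2\log_2(2N)\}$. Let $\calW\subset C(X)$ be a fixed or random subspace of dimension at most $N$ that does not depend on the vector field. Then there is an admissible $F$ such that, with probability at least $1/3$,
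\[
\inf_{u\in\calW}\|f\circ A_t-u\|_\infty\ge\tfrac14\,(2N)^{-40\cdot2^{-t/4}}.
\]
\end{theorem}
\begin{proof}
\textbf{Step 1.} A family of networks. Let $H\ge1$ be an integer not exceeding the depth of $G$. We assign to a vertex at distance $j$ from $o$ the level $H-j$. For each of the $m=2^{H-1}$ vertices $v$ of level $1$, we select a child $c(v)$. Writing $v'$ and $v''$ for the children of $v$, we set
\[
F_v(x)=\begin{cases}0&\text{if $v$ has level at most }0,\\-x_v+x_{c(v)}&\text{if $v$ has level }1,\\-x_v+x_{v'}x_{v''}&\text{if $v$ has level at least }2.\end{cases}
\]
All $2^m$ selections $c$ give admissible vector fields.

Let $\nu$ be the uniform distribution on those states which equal $\pm1$ on level $0$ and vanish elsewhere. If the system starts in such a state, then a vertex of level $j\ge1$ carries, at time $t$, the product of the selected signs below it, multiplied by $\vartheta_j(t)$. Here,
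\begin{equation}\label{eq:amp}
\vartheta_1(t)=1-e^{-t},\qquad\vartheta_{j+1}(t)=\int_0^te^{-t'}\vartheta_j(t-t')^2\,dt'.
\end{equation}
Thus, $f\circ A_t=\vartheta_H(t)w_c$ on the support of $\nu$, where $w_c=\prod_vx_{c(v)}$.

The functions $w_c$ are orthonormal in $L^2(\nu)$. If $\Pi$ is the orthogonal projection onto the image of $\calW$ in $L^2(\nu)$, then $\sum_c\|\Pi w_c\|^2\le N$. Suppose that $2^m\ge2N$. Then $\E\|\Pi w_c\|^2\le1/2$ for some $c$, and by Markov's inequality, $\|\Pi w_c\|^2\le3/4$ with probability at least $1/3$. In this event,
\begin{equation}\label{eq:dist}
\inf_{u\in\calW}\|f\circ A_t-u\|_\infty\ge\tfrac12\vartheta_H(t)\qquad\text{for all }t\ge0.
\end{equation}

\smallskip\noindent
\textbf{Step 2.} The amplitudes. By \eqref{eq:amp}, each $\vartheta_j$ is non-decreasing with values in $[0,1]$. The functions $y_j=1-\vartheta_j$ satisfy $\dot y_{j+1}\le-y_{j+1}+2y_j$. Induction gives $y_j(t)\le4^{j-1}e^{-t/2}$, and hence
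\begin{equation}\label{eq:half}
\vartheta_j(4j)\ge1/2,\qquad j\in\N.
\end{equation}
Let $J=\lfloor(t-1)/4\rfloor\ge1$ and $t_i=4J+1-2^{-i}\le t$. From \eqref{eq:amp}, we infer
\[
\vartheta_{J+i}(t_i)\ge2^{-i-1}\vartheta_{J+i-1}(t_{i-1})^2,\qquad i\in\N.
\]
Since $\sum_{i\ge1}(i+1)2^{-i}=3$, this and \eqref{eq:half} imply $\vartheta_{J+i}(t)\ge2^{-4\cdot2^i}$.

\smallskip\noindent
\textbf{Step 3.} Choice of $H$. Let $H\ge J$ be minimal with $2^m\ge2N$. If $H=J$, then $H\le t/4$ and $\vartheta_H(t)\ge1/2$. Otherwise, $m<2\log_2(2N)$. Then $H<2+\log_2\log_2(2N)$ and
\[
\vartheta_H(t)\ge2^{-8m2^{-J}}\ge(2N)^{-16\cdot2^{-J}}\ge(2N)^{-40\cdot2^{-t/4}}.
\]
In both cases, the claim follows from \eqref{eq:dist}.
\end{proof}

The range of $\wt\calK_A$ is contained in the span of $N$ functions that do not depend on $F$. For the present class, the order in Theorem~\ref{thm:multi} therefore satisfies $s\le40\cdot2^{-n\tau/4}$ whenever $n\tau\ge5$. For the same reason, Theorem~\ref{thm:one} fails without a restriction on $\tau$. In contrast, the order in Corollary~\ref{cor:reproj} does not depend on the horizon. Over long horizons, reprojection thus achieves a higher size-independent order than any linear model with a dictionary chosen in advance.

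Finally, we show that the results cannot be obtained from one invariant native space.

\begin{corollary}\label{cor:noinv}
Let $\tau>0$ and $\Gamma\ge1$, and let $G$ have depth at least $2+\log_2\log_2(2N)$. Let $\calN'$ be the native space of any continuous strictly positive definite kernel on $X$. Assume that $f\in\calN'$ and that $\|\calK_A\|_{\calN'\to\calN'}\le\Gamma$ for all admissible $F$. Then the interpolation operator $S'$ of this kernel at any $N$ centers satisfies
\[
\|f\|_{\calN'}\,\|I-S'\|_{\calN'\to C(X)}\ge c\,(\log_2(2N))^{-C},
\]
where $c,C>0$ depend only on $\tau$ and $\Gamma$.
\end{corollary}
\begin{proof}
Let $H=1+\lceil\log_2\log_2(2N)\rceil$ and $n=\lceil4H/\tau\rceil$, and let $\calW$ be the range of $S'$. By \eqref{eq:dist} and \eqref{eq:half}, some admissible $F$ satisfies
\[
\tfrac14\le\|(I-S')\calK_A^nf\|_\infty\le\Gamma^n\|f\|_{\calN'}\,\|I-S'\|_{\calN'\to C(X)}.
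\]
It remains to use $n\le1+(8+4\log_2\log_2(2N))/\tau$.
\end{proof}

\section{Conclusions}\label{sec:concl}
For admissible networks, the number of snapshots that kEDMD needs to predict a local analytic observable uniformly over a fixed horizon is polynomial in the inverse accuracy and independent of the number of subsystems. Predicting the whole state adds only a logarithmic dependence on that number. The argument rests on the action of the Koopman operator along the scale $\calB_{r,a}$, and Corollary~\ref{cor:noinv} shows that a single native space cannot take the place of this scale.

We have not tried to make the constants practical. The threshold $\tau_*$ is small, and the order that our proof of Theorem~\ref{thm:multi} provides is far below the limit set by Theorem~\ref{thm:lower}. We do not determine the optimal order as a function of the horizon, nor do we treat unknown graphs, noisy data, or couplings of finite smoothness.

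\end{document}
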